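# Rigidity of Self-Scheduled Linear Parameter-Varying Control under Large References and Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Linear Parameter-Varying* (LPV) controllers that are scheduled on the plant state can lose tracking under a large constant load. This has been shown by examples, and it has motivated new designs in which the scheduling variable still multiplies the controller signals. We ask whether any controller with this structure can be immune. We consider continuously differentiable, strictly proper plants, with a reference and an input load of unrestricted amplitude. If the incremental gain from load to control effort is finite, uniformly in the reference, then the controller acts on the tracking error as a *Linear Time-Invariant* (LTI) system. This holds in all dimensions and for every realization. For one input and one scheduling variable, we also determine which observable integrating controllers withstand all constant loads. If in addition the scheduling variable has relative degree at least two, even these controllers fail. Every set-point at which the frozen controller is minimal and its matrices have nonzero slope is destabilized by a sinusoidal reference and load, at almost any frequency.

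## I. Introduction

Gain scheduling is one of the most widely used ways to control a nonlinear plant. The LPV framework [2], [3] makes it systematic. The plant is written as a linear system whose matrices depend on a scheduling variable, and convex synthesis returns a controller of the same form. When the scheduling variable is a function of the plant state, the controller is called *self-scheduled*.

The resulting certificate concerns the origin, and it does not ensure tracking or rejection [4], [5]. Koelewijn, Tóth, Nijmeijer and Weiland [1] show a standard LPV design for a Duffing oscillator that oscillates under a load of −16 N, and one for an unbalanced disk that does so under 50 V. They remark that the second load is very large, but take it as evidence of an inherent problem.

Two kinds of remedy have been proposed. In [4], [6], a finite incremental gain is obtained with an LTI controller in which the scheduling enters as an additional input. In [1], this additive structure is regarded as a serious restriction, and a controller is constructed in which the scheduling multiplies the controller state. Multiplicative controllers are also used in the equilibrium-independent designs of [7].

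It is therefore natural to ask whether the failure belongs to particular designs or to multiplicative scheduling itself. We show that it belongs to the structure, through three contributions:

1. With unrestricted references and loads, a finite incremental gain to the control effort forces the controller to be LTI, up to an additive signal driven by the scheduling alone (Theorem 1).
2. Under a rank or relative degree condition, constant inputs that hold the plant at a set-point either leave all poles fixed or destabilize it (Theorem 2). For one input and one scheduling variable, this classifies the observable integrating controllers that withstand every constant load (Theorem 3).
3. For relative degree at least two and a controllable frozen controller, periodic inputs destabilize a set-point unless the scheduling forms no feedback cycle. We prove this for scalar scheduling, and in any dimension when only the input matrices of the controller are scheduled (Theorem 4).

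The terms responsible are the known *hidden coupling terms*. Earlier work shows that they can cause instability [8], [11], and that suitable realizations remove them at equilibria [9], [10]. To our knowledge, the necessity statements above are new, and they show that a change of realization cannot remove the obstruction to a finite incremental gain.

The closest general result is due to Georgiou [12]: incremental stabilizability by output feedback implies stabilizability by some linear, possibly time-varying, controller. Here the controller also has a noise-free scheduling channel, and the conclusion concerns the given controller. The idea of prescribing the plant and controller trajectories independently comes from that setting. Phragmén–Lindelöf arguments for resolvents and the study of discriminants as entire functions are classical [13], [14]. Our second-order calculation extends Kapitza's averaging of the vibrated pendulum.

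Section II introduces the closed loop and Section III states the problem. Section IV gives the results, Section V gives examples, and Section VI concludes. Proofs are in the appendices.

*Notation.* We write $\mathrm{col}$ for stacking, $j$ for the imaginary unit, and $\|\cdot\|_{2,T}$ for the norm of $\mathscr L_2[0,T]$. The *multipliers* of a periodic solution are the eigenvalues of the transition matrix of its linearization over one period. A multiplier of modulus greater than one implies Lyapunov instability.

## II. Preliminaries

### A. Self-scheduled closed loops

We use the feedback configuration of the examples in [1]:

$$\dot x=f(x,v),\qquad y=h(x),\qquad v=u+d,\qquad e=r-y. \tag{1}$$

The reference $r$ and the load $d$ are continuous signals, and $u(t)\in\mathbb R^{n_\mathrm u}$.

**Definition 1 (Self-scheduled controller).** A self-scheduled controller has the form

$$\begin{bmatrix}\dot x_\mathrm k\\ u\end{bmatrix}=\mathcal K(p)\,\xi+\kappa(p),\qquad \mathcal K=\begin{bmatrix}A_\mathrm k&B_\mathrm k\\ C_\mathrm k&D_\mathrm k\end{bmatrix},\qquad \xi=\begin{bmatrix}x_\mathrm k\\ e\end{bmatrix}, \tag{2}$$

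where $p=\psi(x)\in\mathbb R^{n_\mathrm p}$. It is *standard* if $\kappa=0$.

The maps $f,h,\psi,\mathcal K,\kappa$ are continuously differentiable, and $f(0,0)=0$. Nothing is assumed about how the controller was designed.

**Remark 1.** A filter on the scheduling variable is covered by appending its state to $x$. The controller of [1] is covered when its steady-state trajectory is a fixed constant, since its offsets can be absorbed in $r$ and $d$. Scheduling on $e$ or $x_\mathrm k$ is not covered, and neither is a steady-state trajectory that is updated by a nonlinear observer.

### B. Resting solutions and their differential form

Let the controller be standard. A *set-point* is a pair $(\bar x,\bar v)$ with $f(\bar x,\bar v)=0$. Put $\bar r=h(\bar x)$ and $\bar p=\psi(\bar x)$. Let $A,B,C,C_\mathrm p$ be the Jacobians $\partial_xf,\partial_vf,\partial_xh,\partial_x\psi$ there. Controller matrices without an argument are *frozen* at $\bar p$, and their derivatives at $\bar p$ are called their *slopes*.

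**Definition 2 (Resting solution).** A resting solution is a signal $\xi=\mathrm{col}(x_\mathrm k,e)$ with $\dot x_\mathrm k=A_\mathrm kx_\mathrm k+B_\mathrm ke$.

Together with $x\equiv\bar x$, such a signal solves (1)–(2) for the inputs

$$r=\bar r+e,\qquad d=\bar v-C_\mathrm kx_\mathrm k-D_\mathrm ke. \tag{3}$$

Resting solutions form a linear space. Along them, the plant input and the scheduling variable are constant. The differential form of the loop, in the variable $\zeta=\mathrm{col}(\delta x,\delta x_\mathrm k)$, is

$$\dot\zeta=\big(J+E(\xi(t))\Psi\big)\zeta, \tag{4}$$

where

$$J=\begin{bmatrix}A-BD_\mathrm kC&BC_\mathrm k\\ -B_\mathrm kC&A_\mathrm k\end{bmatrix},\qquad \Psi=\begin{bmatrix}C_\mathrm p&0\end{bmatrix},$$

$$E(\xi)=\begin{bmatrix}0&B\\ I&0\end{bmatrix}\begin{bmatrix}\dfrac{\partial\mathcal K}{\partial p_1}(\bar p)\,\xi&\cdots&\dfrac{\partial\mathcal K}{\partial p_{n_\mathrm p}}(\bar p)\,\xi\end{bmatrix}.$$

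**Definition 3 (Hidden loop).** The hidden loop is the family $L_\xi(s)=\Psi(sI-J)^{-1}E(\xi)$, indexed by all vectors $\xi$. It is *acyclic* if, in one basis of $\mathbb R^{n_\mathrm p}$, all matrices $\Psi J^iE(\xi)$, $i\ge0$, are strictly upper triangular.

For $n_\mathrm p=1$, acyclic means that $L_\xi\equiv0$ for all $\xi$. In that case, eliminating the states gives

$$L_\xi=G_\mathrm p\,(I+KG)^{-1}\begin{bmatrix}C_\mathrm k(sI-A_\mathrm k)^{-1}&I\end{bmatrix}\mathcal K'(\bar p)\,\xi. \tag{5}$$

Here $G=C(sI-A)^{-1}B$, $G_\mathrm p=C_\mathrm p(sI-A)^{-1}B$, and $K$ is the transfer function of the frozen controller.

## III. Problem Statement

Fix $T>0$ and $\varepsilon\in(0,\infty]$. Let $\mathcal V$ be the set of continuous plant inputs on $[0,T]$ with $\max_t\|v(t)\|<\varepsilon$. We assume that each $v\in\mathcal V$ gives a plant trajectory $x_v$ on $[0,T]$ with $x_v(0)=0$. This always holds for small $\varepsilon$.

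**Definition 4 (Finite incremental gain).** The loop has finite incremental gain on $\mathcal V$ if there is a $\gamma$ such that

$$\|u-\tilde u\|_{2,T}\le\gamma\,\|d-\tilde d\|_{2,T} \tag{6}$$

for all pairs of solutions that start from the zero state, have the same reference, and satisfy $v,\tilde v\in\mathcal V$.

This requirement is weak, as it may involve only a short interval and small plant motions. By causality, it follows from a finite incremental $\mathcal L_2$-gain from $(r,d)$ to $(e,u)$. The same is true with biproper weights on $d$ and $u$, as used in [1]. The amplitudes of $r$ and $d$ are not restricted.

**Problem Statement 1.** Determine which self-scheduled controllers can give a finite incremental gain, and which keep a set-point stable under all constant or periodic inputs of the form (3).

## IV. Rigidity of Self-Scheduled Control

### A. Main concept

The results follow from three steps.

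1. *Scaling.* We fix the plant trajectory and multiply the tracking error by $\lambda\in\mathbb R$. The differential form is affine in $\lambda$.
2. *Continuation.* Its solutions are entire functions of $\lambda$. Their growth is limited enough that a bound on the real axis forces constancy.
3. *Identification.* We determine the controllers for which such constancy is possible.

The second step rests on two lemmas.

**Lemma 1 (Bounded resolvents).** Let $V$ be a Volterra integral operator on $\mathscr L_2[0,T]$ with a bounded matrix kernel. If $\sup_{\lambda\in\mathbb R}\|(I-\lambda V)^{-1}\|<\infty$, then $V=0$.

**Lemma 2 (Bounded traces).** Let $N(t)$ be a continuous real matrix function with only real eigenvalues. Let $\Phi(T;\lambda)$ be the transition matrix of $\dot\zeta=(J+\lambda N(t))\zeta$ over $[0,T]$. If $\operatorname{tr}\Phi(T;\lambda)$ is bounded for $\lambda\in\mathbb R$, then it does not depend on $\lambda$.

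*Proof:* See Appendix A for both lemmas. ∎

### B. Incremental gain

Along the schedule $p=\psi(x_v)$, with $x_\mathrm k(0)=0$, the controller (2) is an affine map

$$u=\mathsf K_ve+\mathsf k_v. \tag{7}$$

The linear operator $\mathsf K_0$ is the LTI controller frozen at $\psi(0)$. For a standard controller, $\mathsf k_v=0$.

**Theorem 1 (Rigidity).** If the loop (1)–(2) has finite incremental gain on $\mathcal V$, then $\mathsf K_v=\mathsf K_0$ for every $v\in\mathcal V$.

*Proof:* See Appendix B. ∎

Thus the scheduling can only add a signal to the output of a fixed LTI controller. The controllers of [4], [6] are of this kind. Applying the theorem with $\varepsilon=\infty$ and every $T$ gives the following.

**Corollary 1 (No benefit from scheduling).** Let the plant be forward complete. A standard self-scheduled controller with finite incremental $\mathcal L_2$-gain from $(r,d)$ to $(e,u)$ gives the same zero-state closed-loop map as its frozen version at $\psi(0)$. In particular, the optimal incremental gain over such controllers equals the optimum over LTI controllers.

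**Remark 2.** The proof of Theorem 1 is unchanged if $\mathcal K$, $\kappa$ and their derivatives in $p$ also depend continuously on time. Then $\mathsf K_0$ is a fixed linear time-varying operator. This covers the controller of [1] for any fixed continuous steady-state trajectory.

The closed-loop theorem of [1] is stated for inputs that keep a bounded set invariant. Theorem 1 shows that some restriction on the inputs is unavoidable. It does not affect gain bounds relative to the chosen steady-state trajectory.

### C. Constant loads

In the rest of this section, the controller is standard.

**Theorem 2 (Poles are fixed or become unstable).** Consider a set-point, and suppose that $n_\mathrm u=1$, or $n_\mathrm p=1$, or $C_\mathrm pB=0$. Let $\xi$ be a constant resting solution. Then either the characteristic polynomial of $J+E(\lambda\xi)\Psi$ is independent of $\lambda\in\mathbb R$, or the real parts of its roots are unbounded above.

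*Proof:* See Appendix C. ∎

Now let $n_\mathrm u=n_\mathrm p=1$. Suppose that, on an open interval $\mathcal P$, the controller has integral action, meaning that $A_\mathrm k(p)$ is singular, and that $(C_\mathrm k(p),A_\mathrm k(p))$ is observable. Then $\mathrm{col}(A_\mathrm k(p),C_\mathrm k(p))$ is injective, and there is a unique, continuously differentiable *holding state* $m(p)$ with

$$A_\mathrm k(p)\,m(p)=0,\qquad C_\mathrm k(p)\,m(p)=1. \tag{8}$$

At a set-point with $\bar p\in\mathcal P$, the reference $\bar r$ and any constant load $d$ give the equilibrium $x=\bar x$, $x_\mathrm k=(\bar v-d)\,m(\bar p)$.

**Theorem 3 (Controllers that withstand all loads).** Under these assumptions:

1. If $G_\mathrm p\not\equiv0$ and $m'(\bar p)\ne0$, some constant load makes this equilibrium unstable. If $J$ is Hurwitz, stability is lost through nonzero imaginary poles.
2. If $m$ is constant on $\mathcal P$, the shift $x_\mathrm k\mapsto x_\mathrm k+md$ maps solutions with constant load $d$ to solutions without load, for any reference, as long as $p(t)\in\mathcal P$.

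*Proof:* See Appendix C. ∎

Suppose that every value in $\mathcal P$ belongs to a set-point that is stable without load and has $G_\mathrm p\not\equiv0$. Then all these set-points withstand all constant loads if and only if $m$ is constant. Part 2 is the known mechanism behind placing the integrator at the controller output [10]. Part 1 shows that it is the only mechanism in this class.

**Remark 3.** Suppose that the first controller state integrates a scalar error, and that $0$ is a simple eigenvalue of $A_\mathrm k(p)$. The residue of the frozen controller at $s=0$, which is its integral gain, then equals $1/m_1(p)$. With the integrator in this position, a nonzero slope of the integral gain therefore gives $m'\neq0$.

### D. Periodic references and loads

A constant holding state gives no protection against periodic inputs.

**Theorem 4 (Periodic destabilization).** Consider a set-point with $C_\mathrm pB=0$ and $(A_\mathrm k,B_\mathrm k)$ controllable. Suppose that

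- (a) $n_\mathrm p=1$, or
- (b) the slopes of $A_\mathrm k$ and $C_\mathrm k$ vanish.

If the hidden loop is acyclic, the multipliers of every $T$-periodic resting solution are the eigenvalues of $\exp(JT)$. Otherwise, there is a periodic resting solution $\xi$ such that the multipliers of $\lambda\xi$ are unbounded over $\lambda\in\mathbb R$.

In case (a), this $\xi$ can be taken sinusoidal, with any frequency $\omega>0$ outside a bounded set that can accumulate only at zero.

*Proof:* See Appendix D. ∎

Define the *critical amplitude* $R_\mathrm c$ as the infimum of $\max_t\|\mathrm{col}(r-\bar r,d-\bar v)\|$ over periodic resting solutions with a multiplier of modulus greater than one.

**Corollary 2 (Every nonzero slope can be destabilized).** Let $n_\mathrm u=n_\mathrm p=1$. Consider a set-point at which $G_\mathrm p\not\equiv0$, $C_\mathrm pB=0$, and the frozen controller is minimal. If $\mathcal K'(\bar p)\ne0$, then at almost every frequency some sinusoidal resting solution is unstable. If moreover $J$ is Hurwitz, then

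$$\frac{c_1}{\|\mathcal K'(\bar p)\|}\le R_\mathrm c\le\frac{c_2}{\|\mathcal K'(\bar p)\|}, \tag{9}$$

where $c_1,c_2>0$ depend only on $A,B,C,C_\mathrm p$ and the frozen controller.

*Proof:* See Appendix E. ∎

The conditions on the plant hold for the Duffing oscillator and the unbalanced disk of [1], wherever the scheduling map has nonzero derivative. In this setting, incremental stability fails already for bounded inputs.

## V. Examples

### A. Duffing oscillator

Take the oscillator of [1],

$$\ddot q=-0.5q-5q^3-0.2\dot q+u+d,\qquad p=q^2\in[0,2].$$

To allow calculation by hand, we measure $y=\mathrm{col}(q,\dot q)$ and use a controller of our own:

$$\dot x_\mathrm k=e_1,\qquad u=(25+100p)\,x_\mathrm k+(74.5-5p)\,e_1+14.8\,e_2. \tag{10}$$

For $r=0$ and $d=0$, the loop is $1/(s+5)^3$ in feedback with the gain $100(p-1)$. Since $100/125<1$, it is quadratically stable for arbitrary variations of $p$ in $[0,2]$.

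At the set-point $q=0.5$, the characteristic polynomial is

$$s^3+15s^2+(75.75+2d)\,s+50.$$

Stability is lost at $d\approx-36.2$ N, through the poles $\pm j\sqrt{10/3}$. This agrees with Theorem 3, since $m(p)=1/(25+100p)$.

Now move the factor $25+100p$ in front of the integrator. The frozen transfer functions and the small-gain certificate are unchanged. The holding state becomes $m=1$, so no constant load destabilizes the set-point. Corollary 2 still applies, and a sinusoidal reference and load do destabilize it.

### B. A plant that needs scheduling

Corollary 1 can make the achievable incremental gain infinite. Let $\phi(x_1)=3x_1+2\sin x_1$ and

$$\dot x_1=-x_1+v,\qquad \dot x_2=x_2+\phi(x_1),\qquad \dot x_3=-x_3+\phi(x_1),\qquad y=3x_3-x_2.$$

Both the standard and the differential LPV embedding replace $\phi(x_1)$ by $px_1$ with $p\in[1,5]$. Use an observer with the correction $2(\hat y-y)$ in its second equation, and set $u=-2p\hat x_1-4\hat x_2$. With $\tilde x=\hat x-x$, the unforced loop is triangular in the coordinates $(\tilde x_1,\tilde x_3,\tilde x_2,x_1+2x_2,x_2,x_3)$. Its diagonal entries are at most $-1$. Both embeddings are therefore quadratically stabilizable.

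Consider instead an LTI controller with finite incremental gain from $(r,d)$ to $(e,u)$. Linearizing along solutions on which $x_1$ is eventually constant shows that it stabilizes

$$p\,\frac{2(s-2)}{(s-1)(s+1)^2}\qquad\text{for all }p\in[1,5].$$

With a pole at $1$ and a zero at $2$, an LTI controller can stabilize a gain interval only if the ratio of its endpoints is less than $4$ [17]. Hence, by Corollary 1, no standard self-scheduled controller of any order gives this plant a finite incremental gain from $(r,d)$ to $(e,u)$.

### C. Role of the assumptions

The following examples are taken at the origin.

*The condition in Theorem 2.* Let $\dot x=-x+v$ in $\mathbb R^2$, $y=p=x$, and $u=e_1\,\mathrm{col}(-p_2,p_1)$. The poles are $-1\pm je_1$. They move, but remain stable.

*Relative degree in Corollary 2.* Let $\dot x=v$, $y=p=x$, $\dot x_\mathrm k=(1+p)e$, and $u=2x_\mathrm k+(3+p)e$. With $\eta=\delta x-\delta x_\mathrm k$, equation (4) becomes

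$$\dot\eta=-2\eta,\qquad \delta\dot x=(e-1)\,\delta x-2\eta.$$

On a periodic resting solution, $e$ has zero mean. The multipliers are always $\exp(-T)$ and $\exp(-2T)$.

*A single input in Corollary 2.* Let $\ddot q_i+\dot q_i+q_i=v_i$ and $y_i=q_i$ for $i=1,2$, with $p=q_1$, $u_1=0$ and $u_2=pe_2$. The slope is nonzero, but the hidden loop is acyclic.

## VI. Conclusion

When references and loads are unrestricted, multiplicative scheduling on the plant state is incompatible with a finite incremental gain to the control effort. For one input and one scheduling variable, failure under constant loads is avoided by a constant holding state. Under the assumptions of Corollary 2, failure under sinusoidal inputs remains, at an amplitude inversely proportional to the slope of the controller.

The destabilizing reference and load are coordinated and may be large, so the results leave room for guarantees on a prescribed bounded set of inputs. We have not settled whether Theorem 4 holds when neither (a) nor (b) is assumed.

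## Appendix A: Proof of Lemmas 1 and 2

We use two forms of the Phragmén–Lindelöf principle [15], for an entire function $F$ with $|F(\lambda)|\le c\exp(c|\lambda|)$.

- If $F$ is bounded on the edges of a sector of opening less than $\pi$, it is bounded in the sector.
- If $F$ is bounded in a half-plane, it is bounded there by its supremum on the boundary.

*Lemma 1.* Let $c$ bound the kernel. Then $\|V^i\|\le(cT)^i/i!$, so $R(\lambda)=(I-\lambda V)^{-1}$ is entire and $\|R(\lambda)\|\le\exp(cT|\lambda|)$. Suppose that $\|R\|\le M$ on $\mathbb R$. For real $\lambda$ and $\theta$,

$$I-\lambda(1+j\theta)V=\big(I-j\theta(R(\lambda)-I)\big)(I-\lambda V).$$

Hence $\|R(\lambda(1+j\theta))\|\le2M$ whenever $|\theta|\le1/(2M+2)$. This bounds $R$ on a double sector around the real axis. The two remaining sectors have opening less than $\pi$. Each matrix element of $R$ is therefore bounded on $\mathbb C$, and so it is constant. Thus $V=R'(0)=0$.

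*Lemma 2.* By the Peano–Baker series, $F(\lambda)=\operatorname{tr}\Phi(T;\lambda)$ is entire and satisfies an exponential bound as above. Fix $\eta>0$.

For each $t_0$, triangularization followed by diagonal scaling gives a matrix $P$ such that $P^{-1}N(t)P$ is within $\eta$ of a real diagonal matrix for $t$ near $t_0$. Partition $[0,T]$ into finitely many intervals of this kind. For $\lambda=j\rho$ with $\rho>0$, the norm $\|P^{-1}\zeta\|$ grows on each interval at rate at most $\|P^{-1}JP\|+\eta\rho$. Therefore

$$|F(j\rho)|\le C_\eta\exp(\eta T\rho).$$

The function $F(\lambda)\exp(j\eta T\lambda)$ is thus bounded on the real axis and on the positive imaginary axis. It is then bounded in both upper quadrants, and so by $\sup_{\mathbb R}|F|$ in the upper half-plane. Letting $\eta\to0$ bounds $F$ there. Since $F(\bar\lambda)=\overline{F(\lambda)}$, the function $F$ is bounded on $\mathbb C$, and hence constant. ∎

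## Appendix B: Proof of Theorem 1

Fix $v\in\mathcal V$ and a continuous signal $e$. For $\lambda\in\mathbb R$, apply the inputs

$$r_\lambda=h(x_v)+\lambda e,\qquad d_\lambda=v-\lambda\mathsf K_ve-\mathsf k_v.$$

By uniqueness of solutions, the loop has plant input $v$ and tracking error $\lambda e$.

Keep $r_\lambda$ fixed and perturb $d_\lambda$ in a continuous direction $\delta d$. For small perturbations, the solution exists on $[0,T]$, depends differentiably on the perturbation, and has its plant input in $\mathcal V$. Differentiating $u=\mathsf K_v(r_\lambda-h(x_v))+\mathsf k_v$ gives

$$\delta u=(V_0+\lambda V_1)\,\delta v,\qquad \delta v=\delta u+\delta d.$$

Here $V_1$ is the derivative of $v\mapsto\mathsf K_ve$, and $V_0$ does not depend on $\lambda$. Each consists of the strictly proper linearized plant followed by a finite-dimensional linear system with continuous coefficients. Both are therefore Volterra operators with bounded kernels, and so is $V=(I-V_0)^{-1}V_1$.

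By (6), $\|\delta v\|_{2,T}\le(1+\gamma)\|\delta d\|_{2,T}$. Since continuous signals are dense,

$$\|(I-\lambda V)^{-1}\|=\|(I-V_0-\lambda V_1)^{-1}(I-V_0)\|\le(1+\gamma)\|I-V_0\|$$

for all real $\lambda$. Lemma 1 gives $V=0$, so $V_1=0$.

The map $v\mapsto\mathsf K_ve$ thus has zero derivative on the convex set $\mathcal V$. It equals $\mathsf K_0e$ throughout, and $e$ was arbitrary. ∎

## Appendix C: Proof of Theorems 2 and 3

*Theorem 2.* The nonzero eigenvalues of $N=E(\xi)\Psi$ are those of $\Psi E(\xi)$. This real matrix has $C_\mathrm pB$ as a left factor, so its rank is at most one in all three cases. Hence $N$ has real eigenvalues.

Suppose that the real parts of the poles are bounded above. Then $\operatorname{tr}\exp(T(J+\lambda N))$ is bounded over real $\lambda$ for each $T>0$. By Lemma 2, it equals $\operatorname{tr}\exp(TJ)$. Differentiating at $T=0$ gives $\operatorname{tr}(J+\lambda N)^i=\operatorname{tr}J^i$ for all $i$. These traces determine the characteristic polynomial.

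*Theorem 3.* Put $\bar u=\bar v-d$ and $\xi=\bar u\,\mathrm{col}(m,0)$. Differentiating (8) gives

$$\mathcal K'(\bar p)\,\xi=-\bar u\,\mathrm{col}(A_\mathrm km',\,C_\mathrm km').$$

Substitution in (5) yields

$$L_\xi(s)=-\bar u\,\frac{s\,G_\mathrm p(s)}{1+K(s)G(s)}\,C_\mathrm k(sI-A_\mathrm k)^{-1}m'.$$

Under the hypotheses of part 1, observability shows that this is not identically zero for $\bar u\neq0$. The characteristic polynomial $\det(sI-J)\,(1-L_\xi(s))$ therefore depends on $\bar u$, and Theorem 2 gives an unstable pole for some load.

Moreover, $E(\xi)=-\bar uJ\,\mathrm{col}(0,m')$ and $\Psi\,\mathrm{col}(0,m')=0$. Hence $\det(J+E(\xi)\Psi)=\det J$. If $J$ is Hurwitz, no pole can cross the imaginary axis at the origin.

For part 2, equation (8) shows that the shift leaves the controller state equation unchanged and replaces $u$ by $u+d$. ∎

## Appendix D: Proof of Theorem 4

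Since $C_\mathrm pB=0$, we have $\Psi E(\xi)=0$ for all $\xi$. The product of any two matrices of the form $E(\xi)\Psi$ vanishes. In particular they are nilpotent, and Lemma 2 applies. For a $T$-periodic resting solution $\xi$, put $N(t)=E(\xi(t))\Psi$. If the multipliers of $\lambda\xi$ are bounded over real $\lambda$, then

$$\operatorname{tr}\Phi(lT;\lambda)\ \text{ is independent of }\lambda,\qquad l=1,2,\dots \tag{11}$$

### 1) The acyclic case

Expand $\Phi(lT;\lambda)$ in powers of $\lambda$. By cyclicity of the trace, each term of positive degree in $\operatorname{tr}\Phi$ is an integral of traces of products of matrices $\Psi\exp(Jt)E(\xi)$. These products are strictly triangular, so their traces vanish. Thus $\operatorname{tr}\Phi(T;\lambda)^l=\operatorname{tr}\exp(JT)^l$ for all $l$, which proves the first claim.

### 2) Case (a)

Suppose that the hidden loop is not acyclic. For a real vector $e_0$ and complex $\nu$, define

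$$\xi_\nu=\mathrm{col}\big((\nu I-A_\mathrm k)^{-1}B_\mathrm ke_0,\ e_0\big),\qquad N_\nu=E(\xi_\nu)\Psi.$$

Let $X_\nu$ solve the Sylvester equation

$$\nu X_\nu-JX_\nu+X_\nu J=N_\nu, \tag{12}$$

and put $Q(\nu)=\operatorname{tr}(N_{-\nu}X_\nu)$. This is a rational function of $\nu$.

*Step 1: $Q\not\equiv0$ for some $e_0$.* Define the scalar function

$$\varphi(\tau,z)=\Psi\exp(z\tau J)\,E(\xi_{1/z}),\qquad\tau\ge0.$$

It extends holomorphically to $z=0$. On a small disc around $z=0$, it satisfies $|\varphi|\le c\exp(\tau/4)$.

By controllability, the vectors $\xi_\nu$ span the whole space as $e_0$ and large real $\nu$ vary. Since some $\Psi J^iE(\xi)$ is nonzero, we can choose $e_0$ with $\varphi\not\equiv0$. Cauchy's estimates then give

$$\varphi(\tau,z)=z^a\varphi_a(\tau)+O\big(|z|^{a+1}\exp(\tau/4)\big),$$

for some integer $a\ge0$ and a nonzero real polynomial $\varphi_a$.

For large real $\nu$, the solution of (12) is

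$$X_\nu=\int_0^\infty\exp(-\nu t)\exp(Jt)\,N_\nu\exp(-Jt)\,dt.$$

With $z=1/\nu$ and $\tau=\nu t$, we obtain

$$\begin{aligned}\nu Q(\nu)&=\int_0^\infty\exp(-\tau)\,\varphi(\tau,z)\,\varphi(\tau,-z)\,d\tau\\ &=(-1)^az^{2a}\int_0^\infty\exp(-\tau)\,\varphi_a(\tau)^2\,d\tau+O(z^{2a+1}).\end{aligned}$$

The last integral is positive, so $Q\not\equiv0$.

*Step 2: choice of frequency.* Exclude those $\omega>0$ for which

- $j\omega$ is an eigenvalue of $A_\mathrm k$,
- a nonzero integer multiple of $j\omega$ is a difference of two eigenvalues of $J$, or
- $Q(j\omega)=0$.

The excluded set is bounded and can accumulate only at zero. For any other $\omega$, put $\nu=j\omega$ and $T=2\pi/\omega$. Take the real resting solution

$$\xi(t)=\xi_\nu\exp(\nu t)+\xi_{-\nu}\exp(-\nu t).$$

*Step 3: property (11) fails.* Let $\Theta=lT$. The coefficient of $\lambda^2$ in $\operatorname{tr}\Phi(\Theta;\lambda)$ is

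$$b_l=\iint_{0<s<t<\Theta}\operatorname{tr}\big[\exp(J(\Theta-t+s))\,N(t)\exp(J(t-s))\,N(s)\big]\,ds\,dt.$$

By periodicity of $N$ and cyclicity of the trace,

$$b_l=\frac12\int_0^\Theta\!\!\int_0^\Theta\operatorname{tr}\big[\exp(J(\Theta-\tau))\,N(s+\tau)\exp(J\tau)\,N(s)\big]\,ds\,d\tau.$$

Integration over $s$ leaves the two terms that contain both $N_\nu$ and $N_{-\nu}$. The substitution $\tau\mapsto\Theta-\tau$ shows that they are equal. Hence

$$b_l=\Theta\operatorname{tr}\Big[N_{-\nu}\int_0^\Theta\exp((J-\nu I)\tau)\,N_\nu\exp(J(\Theta-\tau))\,d\tau\Big].$$

By (12), the integrand is the $\tau$-derivative of $-\exp((J-\nu I)\tau)X_\nu\exp(J(\Theta-\tau))$. Since $\exp(\nu\Theta)=1$,

$$b_l=\Theta\operatorname{tr}\big[Y\exp(JT)^l\big],\qquad Y=N_{-\nu}X_\nu-X_\nu N_{-\nu}.$$

Suppose that (11) holds. Then $\operatorname{tr}[Y\exp(JT)^l]=0$ for all $l\ge1$. It also vanishes for $l=0$, because $Y$ is a commutator.

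By the choice of $\omega$, the map $s\mapsto\exp(sT)$ is injective on the spectrum of $J$, and its derivative does not vanish. Hermite interpolation of its local inverses shows that $J$ is a polynomial in $\exp(JT)$. Using (12) and $N_{-\nu}N_\nu=0$, we get

$$0=\operatorname{tr}(YJ)=\operatorname{tr}\big[N_{-\nu}(X_\nu J-JX_\nu)\big]=-\nu Q(\nu).$$

This contradicts the choice of $\omega$. The multipliers of $\lambda\xi$ are therefore unbounded.

### 3) Case (b)

Here $E$ depends only on $e$, and we write $E(e)$. Suppose that (11) holds for every periodic resting solution. We show that the hidden loop is acyclic.

Fix vectors $e_1,\dots,e_l$ and times $t_1,\dots,t_l>0$, and put $T=2\sum_it_i$. Assume for now that no nonzero integer multiple of $2\pi j/T$ is an eigenvalue of $A_\mathrm k$.

Let $e$ be a $T$-periodic train of narrow smooth unit pulses, multiplied in turn by $e_1,\dots,e_l,-e_1,\dots,-e_l$, with spacings $t_1,\dots,t_l,t_1,\dots,t_l$. This signal has zero mean, so its Fourier series gives a periodic resting solution. As the pulse width tends to zero, $\Phi(T;\lambda)$ tends to $\Pi(-\lambda)\Pi(\lambda)$, where

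$$\Pi(\lambda)=\exp(Jt_l)\big(I+\lambda E(e_l)\Psi\big)\cdots\exp(Jt_1)\big(I+\lambda E(e_1)\Psi\big).$$

By (11), the trace of this limit is independent of $\lambda$. Its coefficient of $\lambda^{2l}$ is $(-1)^l\operatorname{tr}W^2$, where

$$W=\Psi\exp(Jt_l)E(e_l)\cdots\Psi\exp(Jt_1)E(e_1).$$

Thus $\operatorname{tr}W^2=0$, and by continuity this holds for all $t_i>0$.

The matrices $W$ form a multiplicative semigroup. Consequently $\operatorname{tr}W^{2i}=0$ for all $i\ge1$, and each $W$ is nilpotent. Levitzki's theorem [16] states that a semigroup of nilpotent matrices is strictly upper triangular in some basis. In that basis, every $\Psi\exp(Jt)E(e)$ with $t>0$ is strictly upper triangular. Differentiating at $t=0$ shows that the hidden loop is acyclic. ∎

## Appendix E: Proof of Corollary 2

Suppose that the hidden loop is acyclic. Since $G_\mathrm p\not\equiv0$, equation (5) gives

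$$\begin{bmatrix}C_\mathrm k(sI-A_\mathrm k)^{-1}&1\end{bmatrix}\mathcal K'(\bar p)\equiv0.$$

Letting $s\to\infty$ shows that the last row of $\mathcal K'(\bar p)$ vanishes, and observability gives the same for the other rows. A nonzero slope therefore gives a loop that is not acyclic, and Theorem 4 proves the first claim.

For (9), note that resting solutions and their amplitudes depend only on the frozen controller, while $E(\xi)$ is bilinear in the slope and in $\xi$. It thus suffices to treat slopes of unit norm.

Each unit slope has a periodic resting solution with a multiplier of modulus greater than one. By continuity, the same solution works for nearby slopes. Finitely many such neighborhoods cover the unit sphere, which gives $c_2$.

For the lower bound, choose $H$ such that $A_\mathrm k-HC_\mathrm k$ is Hurwitz. By (3), a resting solution satisfies

$$\dot x_\mathrm k=(A_\mathrm k-HC_\mathrm k)x_\mathrm k+(B_\mathrm k-HD_\mathrm k)(r-\bar r)-H(d-\bar v).$$

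For a periodic solution, $\max_t\|\xi(t)\|$ is therefore at most a fixed multiple of the amplitude. If the amplitude is below a suitable $c_1>0$, a quadratic Lyapunov function for $J$ also decreases exponentially along (4). All multipliers then lie in the open unit disc. ∎
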